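# What a Last-Layer Gradient Critic Can Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient critic of Tosatto et al. (2022) removes the distribution-shift bias of off-policy semi-gradients, but needs one output per actor parameter. To scale it, they suggest correcting only the actor's last layer and leaving the hidden layers to the semi-gradient. We ask where such an actor ends up. With a linear hidden layer, in any MDP, at any width, and under any rule for the last layer, every nonzero limit of the policy weights is a fixed point of the *semi-gradient with weight decay*. We also characterize exactly the bounded long-run behavior that the last layer can produce without converging. On quadratic problems, the actor is confined near a subspace whose dimension depends on neither the width nor the input dimension. The weight-decay law holds unit by unit in ReLU networks. Finally, we construct MDPs in which the true gradient and the semi-gradient both reach a fraction $1-\varepsilon$ of the best return, while their combination reaches at most a fraction $\varepsilon$.

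## 1 Introduction

Off-policy actor-critic methods commonly weight states as they occur in the data (Degris et al., 2012). The resulting *semi-gradient* can lead to poor policies when the actor has to compromise between states (Imani et al., 2018; Nota & Thomas, 2020). Tosatto et al. (2022) and Ni et al. (2022) avoid this bias by learning $\nabla_\theta Q^\pi$ from a Bellman equation.

This *gradient critic* is too large for a deep actor. Section 7 of Tosatto et al. therefore proposes to learn it for the last layer only, and their algorithm TDRCΓ-LastLayer performs well in a small experiment. One might expect the last layer to become optimal for the features that the semi-gradient provides, and the result to be no worse than the semi-gradient's.

Existing theory does not test this expectation. Last-layer retraining (Kirichenko et al., 2023; Stromberg et al., 2025) freezes the features, and two-timescale networks (Chung et al., 2019) train them through a separate head. Here the features keep learning *through the corrected head*. The closest tools are the conservation laws that balance adjacent layers (Arora et al., 2018; Du et al., 2018; Marcotte et al., 2023; Zhao et al., 2023; Nguyen & Montúfar, 2026). These laws require both layers to follow the same objective.

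In this work, we follow the same quantities when the layers disagree, and find that both expectations fail even with exact critics. The hidden layer gradually undoes every correction except shrinkage. To our knowledge, this is the first characterization of the policies that such a partial correction can reach.

## 2 The Issue of Partial Correction

Consider a discounted MDP with finitely many states and return $J$. The actor outputs a scalar $\ell(s)$, which is either the logit of action 1 against action 0, or the mean of a Gaussian action with fixed variance. Define

$$d^\pi(s)=\sum_{t\ge0}\gamma^t\Pr{}_\pi(S_t=s),\qquad e(s)=\mathbb E_{A\sim\pi}\Big[Q^\pi(s,A)\,\frac{\partial\log\pi(A|s)}{\partial\ell(s)}\Big].$$

We assume that both are locally Lipschitz in $\ell$, which is automatic with two actions. Let $\nu$ be the fixed state weighting of the data, for example $d^\beta$ for a behavior policy $\beta$. Then

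$$\nabla J=\sum_s d^\pi(s)e(s)\nabla\ell(s),\qquad \nabla^{SG}J=\sum_s\nu(s)e(s)\nabla\ell(s).$$

With exact critics, these are the directions estimated by Tosatto et al. at trace parameters $\lambda=0$ and $\lambda=1$.

**Mixed Flow.** We begin with the actor $\ell(s)=u^\top Wx(s)$, which has input $x(s)\in\mathbb R^D$, hidden layer $W\in\mathbb R^{m\times D}$ and head $u\in\mathbb R^m$. The policy depends only on $z=W^\top u$. The gradient and semi-gradient with respect to $z$ are

$$f(z)=\sum_s d^\pi(s)e(s)x(s),\qquad g(z)=\sum_s\nu(s)e(s)x(s).$$

Correcting only the last layer gives the *mixed flow*

$$\dot u=Wf(z),\tag{1}$$
$$\dot W=u\,g(z)^\top.\tag{2}$$

Throughout, solutions are absolutely continuous and defined for all $t\ge0$. Appendix A.5 treats sampled updates.

**Free Head.** A *free-head trajectory* is a solution of (2) in which $u(t)$ is any locally bounded measurable function. This covers every trace parameter, optimizer and gradient-critic error in the last layer. It also covers any further linear layers placed above $W$.

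## 3 Correction Reduces to Weight Decay

Write $K=W^\top W$ and $B(z)=z\,g(z)^\top+g(z)\,z^\top$.

**Lemma 1 (Gram Identity).** *Every free-head trajectory satisfies $\dot K=B(z)$. Consequently,*

$$\frac1T\int_0^TB(z(t))\,dt\ \succeq\ -\frac{K(0)}T\qquad\text{for all }T>0.\tag{3}$$

*Proof.* We have $\dot K=gu^\top W+W^\top ug^\top=gz^\top+zg^\top$, and $K(T)\succeq0$. ∎

Neither the head's update nor the true gradient appears in (3). For a sufficiently wide actor, (3) is also the only long-run restriction. Let $\rho_T$ be the law of $z(t)$ for $t$ uniform on $[0,T]$.

**Theorem 1 (Attainable Behavior).** *Along a free-head trajectory with bounded $z$, every weak limit point $\rho$ of $\rho_T$ as $T\to\infty$ satisfies*

$$\int B(z)\,d\rho(z)\succeq0.\tag{4}$$

*Conversely, if $W(0)$ has rank $D$, every compactly supported probability measure satisfying (4) is the limit of $\rho_T$ for some head. In particular, $z(t)$ can converge to a point $z\neq0$ only if*

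$$g(z)=c\,z\quad\text{for some }c\ge0.\tag{5}$$

*Proof.* Condition (4) follows from (3) and the continuity of $B$. For a point mass it reads $B(z)\succeq0$. If $y\perp z$, then $y^\top B(z)y=0$, so $0=B(z)y=(g^\top y)z$. Hence $g=cz$, and $B(z)=2czz^\top$ gives $c\ge0$.

For the converse, take a measurable 1-periodic function $\zeta$, with values in the support of $\rho$, whose law on $[0,1]$ is $\rho$. Set

$$z(t)=\zeta(t/h),\qquad \tilde K(t)=K(0)+\int_0^tB(z(t'))\,dt'.$$

Each full period adds a positive semidefinite matrix, and a partial period adds a matrix of norm $O(h)$. Thus $\tilde K(t)\succeq K(0)/2\succ0$ for all $t$ when $h$ is small.

Solve the linear equation $\dot W=W\tilde K^{-1}z\,g(z)^\top$ and put $u=W\tilde K^{-1}z$. Both $W^\top W$ and $\tilde K$ solve

$$\dot N=gz^\top\tilde K^{-1}N+N\tilde K^{-1}zg^\top,\qquad N(0)=K(0),$$

so they coincide. Therefore $W^\top u=z$, Equation (2) holds, and $\rho_T\to\rho$. ∎

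Equation (5) describes the fixed points of $\dot z=g(z)-cz$, the semi-gradient with weight decay $c$. This family is defined without reference to $d^\pi$, and the gradient critic can only choose among its members. The mixed flow chooses as follows.

**Theorem 2 (Complementarity).** *Suppose that $z(t)\to z\ne0$ under (1)–(2). Let $c$ be as in (5) and let $\chi=z^\top f(z)$. Then $\chi\ge0$ and $c\chi=0$.*

*Proof.* Since $\frac d{dt}|u|^2=2z^\top f$, we have $|u|^2/t\to2\chi$, so $\chi\ge0$. Lemma 1 gives $K/t\to2czz^\top$. From $\dot z=|u|^2g+Kf$ we obtain $\dot z/t\to4c\chi z$. This limit must vanish because $z(t)$ converges. ∎

**Remark:** Either the limit is an uncorrected semi-gradient fixed point, or it is a weight-decayed one at which $J$ is stationary under rescaling of $z$. Unless $c=\chi=0$, one layer grows like $\sqrt t$ while the policy converges. Studying the rest points of (1)–(2) would miss these limits.

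The argument for (5) extends to $k$ outputs. With $k\times D$ matrices $Z,G$ in place of $z,g$, Lemma 1 becomes $\dot K=Z^\top G+G^\top Z$. At a limit of rank $k$, the matrix $G$ vanishes on $\ker Z$. Hence $G=CZ$ for a $k\times k$ matrix with $C+C^\top\succeq0$.

## 4 Correction Without Convergence

A head that keeps moving can do more than one that converges. We can measure the difference exactly when

$$g(z)=M(z_{SG}-z),\qquad M=M^\top\succ0.\tag{6}$$

This holds for a Gaussian actor with reward $-\frac12(a-y(s))^2$ and action-independent transitions, provided $M=\sum_s\nu(s)x(s)x(s)^\top$ is invertible. The problem is then least squares under the covariate shift from $\nu$ to $d^\pi$. Let $\mu_1\le\dots\le\mu_D$ be the eigenvalues of $M$, and let $\kappa=\mu_D/\mu_1$. The solutions of (5) are the *ridge solutions* $(M+cI)^{-1}Mz_{SG}$.

A function is *positive real* if it is holomorphic with nonnegative real part on the right half-plane, and real on the positive axis.

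**Theorem 3 (Average Policy).** *Assume (6) and use an orthonormal eigenbasis of $M$. A vector $\bar z$ is the mean of a compactly supported law satisfying (4) if and only if, with $\bar g=g(\bar z)$,*

$$P=\Big[\frac{\bar z_i\bar g_j+\bar g_i\bar z_j}{\mu_i+\mu_j}\Big]_{i,j}\succeq0.$$

*When no coordinate of $\bar z$ is zero, this holds if and only if there is a positive real function $c(\cdot)$ with*

$$\bar z_i=\frac{\mu_i}{\mu_i+c(\mu_i)}\,z_{SG,i}\qquad\text{for all }i.$$

The proof is in Appendix A.1. Oscillation lets the weight decay vary across the spectrum, but on average the head can neither enlarge a coordinate of $z_{SG}$ nor change its sign. The next result controls the whole trajectory and assumes neither convergence nor boundedness.

**Theorem 4 (Few Directions).** *Assume (6) and fix an integer $n\ge1$. There is a subspace $V\ni z_{SG}$, spanned by ridge solutions and depending only on $M$, $z_{SG}$ and $n$, with*

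$$\dim V\le1+n\,(1+\log_2\kappa),$$

*such that every free-head trajectory of every width satisfies, for all $T>0$,*

$$\frac1T\int_0^T\operatorname{dist}(z(t),V)^2\,dt\le\kappa\,9^{-n}|z_{SG}|\big(|z_{SG}|+\sqrt{\delta_T}\big)+\delta_T,\qquad\delta_T=\frac{\|W(0)\|_F^2}{2\mu_1T}.$$

The proof is in Appendix A.2.

**Remark:** Let $z^*$ maximize $J$, let $\Delta=z^*-z_{SG}$ be the semi-gradient's error, and let $\Pi$ be the orthogonal projector onto $V^\perp$. Since $|z-z^*|^2\ge|\Pi\Delta|^2-2|\Delta||\Pi z|$, Theorem 4 gives

$$\liminf_{T\to\infty}\frac1T\int_0^T|z(t)-z^*|^2\,dt\ \ge\ |\Pi\Delta|^2-2\sqrt\kappa\,3^{-n}|\Delta||z_{SG}|.$$

If $\Delta$ has a uniformly random direction, then $\mathbb E|\Pi\Delta|^2=(1-\dim V/D)|\Delta|^2$. Fix $\kappa$ and $|\Delta|/|z_{SG}|$, and take $n=\lceil\log_3D\rceil$. Even a head that knows $z^*$ then removes only an expected fraction $O(\log D/D)$ of the squared error.

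The cause is the training of $W$. If $W$ is frozen at rank $D$ and the quadratic $J$ is strictly concave, then (1) gives $\dot z=K(0)f(z)$, which converges to $z^*$. Slowing the hidden layer by a constant factor only multiplies $\delta_T$ by that factor.

## 5 Extension to Nonlinear Actors

Consider the actor

$$\ell(s)=b+\sum_{j=1}^mh_j(s),\qquad h_j(s)=u_j\,\sigma(w_j^\top x(s)).$$

Now $x(s)$ is the output of any number of earlier layers and may include a constant coordinate. These layers and the bias $b$ may be trained by any rule. If $\sigma$ is the identity and $x$, $b$ and $z$ converge, then (5) and Theorem 2 still hold, because their proofs use only the convergence of $z$, $f$ and $g$.

Let $\sigma$ be the ReLU, with $\sigma'(0)$ selected measurably in $[0,1]$. Define $v_j=u_jw_j$ and

$$f_j=\sum_sd^\pi(s)e(s)\sigma'(w_j^\top x(s))x(s),$$

and define $g_j$ in the same way with $\nu$ in place of $d^\pi$. The mixed flow is $\dot u_j=w_j^\top f_j$ and $\dot w_j=u_jg_j$.

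**Theorem 5 (ReLU Units).** *Suppose that $x$, $\ell$ and $v_j$ converge, the last to a nonzero limit $v_j^\infty$. Then $u_j\,\partial J/\partial u_j$ has a limit $\chi_j$, and*

$$\frac1T\int_0^Tg_j\,dt\to c_jv_j^\infty,\qquad c_j\ge0,\quad\chi_j\ge0,\quad c_j\chi_j=0.$$

*Proof.* Eventually $u_j$ has a constant sign $\epsilon$, so $h_j(s)=\epsilon\,\sigma(\epsilon v_j^\top x(s))$ converges. Hence $v_j^\top f_j=\sum_sd^\pi eh_j$ and $v_j^\top g_j=\sum_s\nu eh_j$ have limits $\chi_j$ and $\psi_j$.

These two quantities are the derivatives of $u_j^2/2$ and $|w_j|^2/2$, so both limits are nonnegative. They cannot both be positive, because $u_j^2|w_j|^2=|v_j|^2$ is bounded.

Finally, $g_j$ is eventually bounded and $\frac d{dt}w_jw_j^\top=v_jg_j^\top+g_jv_j^\top$. As in Theorem 1, every limit point of the averages of $g_j$ is a multiple of $v_j^\infty$. The multiple must be $c_j=\psi_j/|v_j^\infty|^2$. ∎

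A unit that the true gradient would like to amplify has $\chi_j>0$. It therefore ends up stationary for the semi-gradient in all its weights, including the corrected one.

### 5.1 Aliased Observations

We next consider the state aliasing that motivates the last-layer proposal. Each state emits a one-hot observation $o$, and the actor is $\ell(o)=\sum_ju_j\sigma(w_{jo})$, without biases. Here $\sigma$ may be the identity, the ReLU or tanh. Let $F_o$ and $G_o$ be the sums of $d^\pi e$ and $\nu e$ over the states that emit $o$. The mixed flow is

$$\dot u_j=\sum_oF_o\,\sigma(w_{jo}),\qquad\dot w_{jo}=G_o\,u_j\sigma'(w_{jo}).$$

Following Zhao et al. (2023), take $\Phi$ with $\Phi'\sigma'=\sigma$. For the three activations, $2\Phi(w)$ is $w^2$, $\max(w,0)^2$ and $\sinh^2w$, so $\sigma^2\le2\Phi$ in each case. Then

$$\frac d{dt}\frac{|u|^2}2=\sum_o\ell(o)F_o,\qquad\frac d{dt}\sum_j\Phi(w_{jo})=\ell(o)G_o.\tag{7}$$

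By the second identity, every finite limit has $\ell(o)G_o\ge0$ at every observation. The limiting policy never prefers an action that the semi-gradient opposes there.

With a single observation we can also prove convergence. We drop the index $o$ and regard $F$ and $G$ as functions of $\ell$.

**Theorem 6 (The Less Confident Policy Wins).** *For any width and any of the three activations, the following hold.*

*(a) Suppose that $F$ is positive below $\ell_F>0$ and negative above it, and likewise $G$ with $\ell_G>0$. If $\ell(0)>0$, then $\ell(t)\to\min(\ell_F,\ell_G)$.*

*(b) Suppose that $\ell\,(F(\ell)+\alpha G(\ell))<0$ for $0<|\ell|\le r$, where $\alpha\ge1$. If $E=\frac12|u|^2+\alpha\sum_j\Phi(w_j)$ starts below $r$, then $\ell(t)\to0$.*

The proof is in Appendix A.3. By part (a), the correction succeeds if the semi-gradient is overconfident and has no lasting effect if it is underconfident. Part (b) allows it to do harm.

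**Theorem 7 (Worse Than Both).** *For all $\varepsilon,\gamma\in(0,1)$, there is a finite MDP with two actions, one observation, rewards in $[0,1]$ and a full-support behavior policy for which the following holds. Let $J^*>0$ be the supremum of $J$ over $\ell$. Take any width and any of the three activations. Start from any sufficiently small weights that include a unit with $w_j>0,\ u_j>0$ and a unit with $w_k>0,\ u_k<0$. Then:*

1. *the true gradient flow has $\lim J\ge(1-\varepsilon)J^*$;*
2. *the semi-gradient flow has $\lim J\ge(1-\varepsilon)J^*$;*
3. *the mixed flow converges to the uniform policy and has $\lim J\le\varepsilon J^*$.*

The proof is in Appendix A.4. Independent weights with continuous symmetric laws meet the sign condition with probability at least $1-2(3/4)^m$.

## 6 Restoring the Balance

The last-layer gradient critic already determines part of the hidden layer's true gradient, and the mixed flow discards that part. For a ReLU unit, $\partial J/\partial u_j=w_j^\top f_j$ gives the radial component of $f_j$. We can substitute it for the radial component of $g_j$:

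$$\dot w_j=u_j\Big(g_j+\frac{\partial J/\partial u_j-w_j^\top g_j}{|w_j|^2}\,w_j\Big).\tag{8}$$

This needs no additional critic outputs.

**Proposition 1 (Stationary Head).** *Use (8) in place of the hidden update, and suppose that $w_j$ never vanishes. Under the convergence assumptions of Theorem 5, $\partial J/\partial u_j\to0$.*

*Proof.* Now $w_j^\top\dot w_j=u_j\dot u_j$, so $u_j^2-|w_j|^2$ is constant. Since $u_j^2|w_j|^2$ has a positive limit, so does $u_j^2$. Its derivative $2u_j\,\partial J/\partial u_j$ converges, as in Theorem 5, and must therefore tend to zero. ∎

For a linear layer, the analogous rule replaces $g$ by $g+W^+(\nabla_uJ-Wg)$, where $W^+$ is the pseudoinverse. This equals the true gradient $f$ whenever $W$ has rank $D$.

## 7 Conclusion and Future Work

When a linear or ReLU hidden layer keeps following the semi-gradient, a last-layer gradient critic acts in the limit as weight decay. On quadratic problems with a linear hidden layer, its influence is restricted to a few directions. In some MDPs it destroys performance that either pure method would reach. Reusing its output in the layer below makes the head stationary for the true objective at convergence, although we do not claim that this always improves the return.

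Our results concern plain gradient updates of the hidden layer over long times. They do not contradict the finite runs with Adam reported by Tosatto et al. Adaptive hidden-layer updates, diverging logits, and tanh networks with general inputs remain open.

## References

- Arora, Cohen, Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- Beckermann, Townsend. On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl., 2017.
- Chung, Nath, Joseph, White. Two-timescale networks for nonlinear value function approximation. ICLR, 2019.
- Degris, White, Sutton. Off-policy actor-critic. ICML, 2012.
- Du, Hu, Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
- Georgiou. The structure of state covariances and its relation to the power spectrum of the input. IEEE Trans. Automatic Control, 2002.
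- Imani, Graves, White. An off-policy policy gradient theorem using emphatic weightings. NeurIPS, 2018.
- Kirichenko, Izmailov, Wilson. Last layer re-training is sufficient for robustness to spurious correlations. ICLR, 2023.
- Marcotte, Gribonval, Peyré. Abide by the law and follow the flow. NeurIPS, 2023.
- Nguyen, Montúfar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.
- Ni, Zhang, Ji, Zhang, Wang. Optimal estimation of off-policy policy gradient via double fitted iteration. arXiv:2202.00076, 2022.
- Nota, Thomas. Is the policy gradient a gradient? AAMAS, 2020.
- Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. Systems & Control Letters, 2000.
- Pick. Über die Beschränkungen analytischer Funktionen, welche durch vorgegebene Funktionswerte bewirkt werden. Math. Ann. 77, 1916.
- Stromberg, Thrampoulidis, Sankar. Thumb on the scale: optimal loss weighting in last layer retraining. arXiv:2506.20025, 2025.
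- Tosatto, Patterson, White, Mahmood. A temporal-difference approach to policy gradient estimation. ICML, 2022.
- Zhao, Ganev, Walters, Yu, Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. ICLR, 2023.

## A Supplement to the Analysis

In A.1 and A.2 we write $\mathcal L(X)=MX+XM$. Its inverse,

$$\mathcal L^{-1}(Y)=\int_0^\infty e^{-tM}Ye^{-tM}\,dt,$$

preserves the positive semidefinite order.

### A.1 Proof of Theorem 3

If $\rho$ has mean $\bar z$ and covariance $C$, then

$$\int B\,d\rho=\bar z\bar g^\top+\bar g\bar z^\top-\mathcal L(C)=\mathcal L(P-C).$$

Thus (4) implies $P\succeq C\succeq0$. Conversely, if $P\succeq0$, any finitely supported law with mean $\bar z$ and covariance $P$ satisfies (4) with equality.

For the second claim we use Pick's theorem (1916), whose connection to Lyapunov equations is classical in systems theory (Georgiou, 2002). For distinct $\mu_i>0$ and real $c_i$, it states that a holomorphic function with nonnegative real part on the right half-plane can take the values $c(\mu_i)=c_i$ if and only if

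$$\Big[\frac{c_i+c_j}{\mu_i+\mu_j}\Big]_{i,j}\succeq0.$$

Averaging $c(\zeta)$ with $\overline{c(\bar\zeta)}$ makes the interpolant positive real. Repeated nodes are allowed, because the corresponding $2\times2$ minor forces $c_i=c_j$.

With $c_i=\bar g_i/\bar z_i$, this matrix is congruent to $P$ through $\operatorname{diag}(\bar z)$. Solving $\mu_i(z_{SG,i}-\bar z_i)=c_i\bar z_i$ gives the stated formula. ∎

### A.2 Proof of Theorem 4

We adapt the alternating-direction argument for Lyapunov equations (Penzl, 2000; Beckermann & Townsend, 2017).

**The subspace.** Put $q=Mz_{SG}$. Choose $n$ distinct numbers in each interval $[2^l\mu_1,2^{l+1}\mu_1)$, for $0\le l\le\lfloor\log_2\kappa\rfloor$, and list them as $c_1,\dots,c_N$. Let $V$ be spanned by $z_{SG}$ and the vectors $(M+c_kI)^{-1}q$. Define

$$r_k=(M-c_kI)(M+c_kI)^{-1},\qquad R_k=r_1\cdots r_k,\qquad R_0=I.$$

At each eigenvalue of $M$, all the factors have modulus at most 1. The $n$ factors from that eigenvalue's interval have modulus at most $1/3$. Hence $\|R_N\|\le3^{-n}$.

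**Moments.** Let $\bar z$ and $X$ be the averages of $z$ and $zz^\top$ over $[0,T]$. Inequality (3) reads

$$\mathcal L(X)\preceq q\bar z^\top+\bar zq^\top+K(0)/T.\tag{9}$$

Taking the trace against $M^{-1}$ gives $|\bar z|^2\le\operatorname{tr}X\le\bar z^\top z_{SG}+\delta_T$, so $|\bar z|\le|z_{SG}|+\sqrt{\delta_T}$.

Let $Y=\mathcal L^{-1}(q\bar z^\top)$, and let $\Pi$ be the orthogonal projector onto $V^\perp$. Applying $\mathcal L^{-1}$ to (9) and using $\operatorname{tr}\mathcal L^{-1}(K(0))\le T\delta_T$ yields

$$\frac1T\int_0^T\operatorname{dist}(z,V)^2\,dt=\operatorname{tr}(\Pi X)\le2\operatorname{tr}(\Pi Y)+\delta_T.$$

**Bound on $\operatorname{tr}(\Pi Y)$.** Direct expansion gives

$$Y-r_kYr_k=2c_k(M+c_kI)^{-1}q\bar z^\top(M+c_kI)^{-1}.$$

Moreover, $Y-R_NYR_N=\sum_kR_{k-1}(Y-r_kYr_k)R_{k-1}$. The columns of this matrix are therefore combinations of the vectors $R_{k-1}(M+c_kI)^{-1}q$. These vectors lie in $V$ by partial fractions, since the $c_k$ are distinct. Thus $\Pi Y=\Pi R_NYR_N$, and

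$$2\operatorname{tr}(\Pi Y)=2\int_0^\infty(R_Ne^{-tM}\bar z)^\top\Pi R_Ne^{-tM}q\,dt\le\frac{9^{-n}|\bar z||q|}{\mu_1}\le\kappa\,9^{-n}|\bar z||z_{SG}|.$$

Substituting the bound on $|\bar z|$ completes the proof. ∎

### A.3 Proof of Theorem 6

Almost everywhere, $\dot\ell=FN_1+GN_2$, where

$$N_1=\sum_j\sigma(w_j)^2\le2\sum_j\Phi(w_j),\qquad N_2=\sum_ju_j^2\sigma'(w_j)^2\le|u|^2.$$

**Part (a).** Let $\ell_-\le\ell_+$ be the two thresholds. The logit is nondecreasing below $\ell_-$ and nonincreasing above $\ell_+$. So either it eventually stays in $[\ell_-,\ell_+]$, or it stays outside and converges monotonically to some $\ell_\infty>0$.

Consider the second case. If $\ell_\infty>\ell_-$, one of the two nonnegative quantities in (7) eventually decreases at a rate bounded away from zero, which is impossible. If $\ell_\infty<\ell_-$, then $\sum_j\Phi(w_j)\to\infty$. In that event $N_1$, and hence $\dot\ell$, is eventually bounded below by a positive constant, which is also impossible. Thus $\ell_\infty=\ell_-$.

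In the first case, suppose that $\ell_-=\ell_G$. On the interval, $G\le0\le F$. By (7), $\sum_j\Phi(w_j)$ is bounded and $\int_0^\infty|G|\,dt<\infty$. Hence eventually $\dot\ell\le FN_1\le C$ for a constant $C>0$.

If $\ell\ge\ell_-+2\epsilon$ at arbitrarily late times, then $\ell\ge\ell_-+\epsilon$ during the $\epsilon/C$ time units before each of them. This contradicts the integrability of $|G|$, so $\ell\to\ell_-$. If instead $\ell_-=\ell_F$, the same argument applies with $|u|^2$ bounded, $|F|$ integrable and $\dot\ell\le GN_2\le C$.

**Part (b).** We have $|\ell|\le\frac12|u|^2+\frac12N_1\le E$, and (7) gives $\dot E=\ell(F+\alpha G)$. Hence $E$ is nonincreasing while it is below $r$, and so remains below $r$. It follows that $N_1$ and $N_2$ are bounded and that $\ell$ is Lipschitz in time. The function $|\ell(F+\alpha G)|$ is therefore uniformly continuous in time, and its integral is at most $E(0)$. It must tend to zero, which forces $\ell\to0$. ∎

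### A.4 Proof of Theorem 7

**Construction.** Take $n$ large and $\delta=0.55^n$. An episode starts at the first state of one of three components, chosen uniformly.

- The first is a chain of $n$ states. Action 1 advances, action 0 terminates, and completing the chain pays 1.
- The second is the same chain with the actions exchanged.
- The third has two states. In the first, action 0 terminates, while action 1 pays $\delta/4$ and advances. In the second, action 0 pays $\delta$, and both actions terminate.

All other rewards are zero. The behavior policy takes action 1 with probability $9/10$ at the start of the third component and is uniform elsewhere. We set $\nu=d^\beta$.

Multiply each reward paid at time $t$ by $\gamma^{n-1-t}$. Then $J$, $F$ and $G$ share the factor $\gamma^{n-1}/3$, which we omit. With $p=1/(1+e^{-\ell})$,

$$J=p^n+(1-p)^n+\delta p\big(\tfrac54-p\big).$$

Furthermore, $F=p(1-p)\tilde F$ and $G=p(1-p)\tilde G$, where

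$$\tilde F=n\big(p^{n-1}-(1-p)^{n-1}\big)+\delta\big(\tfrac54-2p\big),$$

$$\tilde G=\sum_{i=0}^{n-1}2^{-i}\big(p^{n-1-i}-(1-p)^{n-1-i}\big)+\delta\big(\tfrac7{20}-p\big).$$

**Signs.** In both expressions, the chain term has the sign of $p-\frac12$. For $|p-\frac12|\le0.1$, the $\delta$-term is positive in $\tilde F$ and negative in $\tilde G$. For $|p-\frac12|\ge0.1$, the chain terms have magnitude at least $0.6^{n-1}-0.4^{n-1}$, which exceeds $2\delta$ for large $n$. Hence $F>0$ on $[-r,\infty)$ and $G<0$ on $(-\infty,r]$ for some $r>0$.

At $p=\frac12$, the function $\tilde F+\frac53\tilde G$ vanishes. Its derivative there is

$$\tfrac{11}3\big(4n(n-1)2^{-n}-\delta\big),$$

which is negative for large $n$. After reducing $r$, the hypothesis of Theorem 6(b) holds with $\alpha=5/3$. We take "sufficiently small" to mean $E(0)<r$, which implies $|\ell(0)|<r$.

**The three flows.** By Theorem 6(b), the mixed flow has $\ell\to0$, so $J\to2^{1-n}+3\delta/8$.

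Under the true gradient flow, $\dot\ell=F(N_1+N_2)$, so $\ell$ is nondecreasing and $F$ stays positive. The unit with $u_j,w_j>0$ has both weights nondecreasing. Hence $N_1\ge\sigma(w_j(0))^2>0$, which rules out a finite limit. Thus $p\to1$ and $J\to1+\delta/4$.

Under the semi-gradient flow, $G$ stays negative. The unit with $u_k<0<w_k$ has $u_k$ nonincreasing and $w_k$ nondecreasing. The same reasoning gives $p\to0$ and $J\to1$.

Since $1\le J^*\le1+\delta$, all three claims hold for large $n$. ∎

### A.5 Sampled Updates

**Proposition 2 (Stochastic Hidden Layer).** *Let $W_{k+1}=W_k+\eta_ku_k\hat g_k^\top$, where $u_k$ is determined by the past. Suppose that the deterministic steps $\eta_k>0$ satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, and put $\tau_k=\sum_{i<k}\eta_i$. Assume that $z_k$ and $\hat g_k$ are bounded by a constant. Assume also that, almost surely, $\mathbb E[\hat g_k\mid\text{past}]-g(z_k)\to0$ and $|u_k|^2=O(1+\tau_k)$. Then, almost surely, every weak limit point of the step-weighted empirical law of $z_k$ satisfies (4).*

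The permitted growth of $|u_k|^2$ matches that of the flow (1) when $z$ is bounded.

*Proof.* We have

$$K_{k+1}-K_k=\eta_k(z_k\hat g_k^\top+\hat g_kz_k^\top)+\eta_k^2|u_k|^2\hat g_k\hat g_k^\top.$$

Sum these increments. The martingale part converges almost surely, and the vanishing bias contributes $o(\tau_k)$. The last term contributes $O\big(\sum_{i<k}\eta_i^2(1+\tau_i)\big)$, which is $o(\tau_k)$ by Kronecker's lemma. Therefore

$$\frac1{\tau_k}\sum_{i<k}\eta_iB(z_i)=\frac{K_k}{\tau_k}+o(1),$$

and the claim follows from $K_k\succeq0$. ∎
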